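\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zh}{\Z^n_h}
\newcommand{\p}{\mathbf{p}}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of localization for a PDE arising from prediction with expert advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the localization theorem of Calder, Drenska and Mosaphir, which allows the equation of prediction with expert advice to be solved numerically on a bounded box. We prove the theorem in a few lines, for the same class of monotone finite difference schemes, by subtracting a paraboloid centered at the point where the error is measured. The argument uses no comparison lemma, Taylor expansion or optimization of parameters. It applies to every finite domain and removes a squared logarithm from the original estimate. Applied repeatedly, it shows that boundary errors decay exponentially. It also shortens the remaining analysis of the scheme.
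\end{abstract}

\section{Introduction}

This paper concerns the numerical treatment of prediction with expert advice. In this repeated game a player follows one of $n$ experts in each round, an adversary decides which experts are right, and the player tries not to fall far behind the best expert. When the game stops at a geometrically distributed time with large mean, Drenska and Kohn \cite{DK} showed that its rescaled value is described by the degenerate elliptic equation
\begin{equation}\label{eq:pde}
u-\frac12\max_{\p\in\{0,1\}^n}\p^T\nabla^2u\,\p=\max\{x_1,\dots,x_n\}\ \ \text{on }\R^n.
\end{equation}
Any computation must replace $\R^n$ by a bounded set, on whose boundary the true solution is unknown. One therefore needs to know that wrong boundary values have little effect well inside the set. The localization theorem of Calder, Drenska and Mosaphir \cite[Theorem 2.19]{CDM} provides this guarantee,\footnote{Statement numbers refer to the arXiv version of \cite{CDM} dated February 2025.} and our purpose is to give a simpler proof of it.

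\subsection{Background}\label{sec:background}

Calder, Drenska and Mosaphir solved \eqref{eq:pde} numerically for up to ten experts. Their findings on optimal strategies were stated as conjectures, which have since been settled by Calder and Drenska \cite{CD5,CD6}; see also Bayraktar, Ekren and Kolliopoulos \cite{BEK}. We do not address those results here. We take the main theorem of \cite{CDM} to be the localization theorem, which is the theorem announced in its introduction and singled out in the later account \cite{CD5}.

The theorem treats schemes $u-F(\nabla_h^2u)=g$, where $F$ is monotone, has width $N$ and Lipschitz constant $L$, and satisfies $F(0)=0$ (see Section \ref{sec:local} for the definitions). Suppose that $u-F(\nabla_h^2u)\le v-F(\nabla_h^2v)$ on the set $\Omega_{T,h}$ of grid points in $[-T,T]^n$, and that $u-v\le\mu$ on its boundary, where $\mu\geq0$. The conclusion is that, for $0<\alpha<1$,
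\begin{equation}\label{eq:old}
\max_{\Omega_{\alpha T,h}}(u-v)\le\frac{CLN^2}{(1-\alpha)^2T^2}\left(\log\left(\frac{T^2}{LN^2}\right)^2+1\right)\mu,
\end{equation}
with a constant $C$ depending on $n$. The proof in \cite{CDM}, the only one we know of, has four steps. It establishes a comparison lemma on the box, builds a two-parameter barrier from $2n$ exponentials attached to the faces, estimates the second differences of the barrier, and chooses the parameters to balance two error terms. The last step produces the logarithm.

Truncation errors had been studied earlier for parabolic equations in finance. Barles, Daher and Romano \cite{BDR} obtained exponential bounds for linear equations with constant coefficients. \v{S}i\v{s}ka \cite{Siska} obtained them for finite difference approximations of American options, using exit time estimates and exponential barriers.

The device we use is classical in another setting. Caffarelli \cite{Caffarelli} proves nondegeneracy in the obstacle problem by subtracting a paraboloid centered at a given point and locating the maximum. Our observation is that localization is a nondegeneracy statement: if $u-v$ is positive at a point, then its maximum must grow at least quadratically away from that point. Quadratic penalties whose coefficient is sent to zero are also standard in uniqueness proofs, including that of \cite[Theorem 2.3]{CDM}. Here the coefficient is instead fixed by the boundary data. Iterating a growth estimate to obtain an exponential one is familiar from theorems of Phragm\'en--Lindel\"of type \cite{Landis}.

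\subsection{Main results}

Let $K=2nLN^2$. We prove the following.
\begin{enumerate}
\item On any finite set of grid points, $u-v\le K\mu/(K+d^2)$ at distance $d$ from the boundary (Theorem \ref{thm:local}). This gives \eqref{eq:old} with $C=2n$, without the logarithm and without the assumption $F(0)=0$.
\item On a box, the effect of the boundary values decays exponentially in $(1-\alpha)T$, uniformly for $h\le1$ (Corollary \ref{cor:exp}).
\item The comparison principle on the whole grid is the limit $T\to\infty$ of the first result (Corollary \ref{cor:comp}). A paraboloid also bounds the error in the boundary condition $u=g$ (Lemma \ref{lem:prop}), replacing a mollification argument in \cite{CDM}.
\end{enumerate}
The proofs of these results rely on no outside theorem.

\subsection{Outline}

Section \ref{sec:local} introduces the scheme and contains the complete proof of the localization theorem. Section \ref{sec:whole}, which is not needed for that proof, recovers the other theorems of \cite{CDM} about the scheme: comparison, existence, convergence and convergence rates.

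\section{Localization for a general numerical scheme}\label{sec:local}

We work in the setting of \cite{CDM}. Let $h>0$ and $\Zh=h\Z^n$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $a_+=\max\{a,0\}$. The discrete Hessian of $u:\Zh\to\R$ at $x$ is the function $\nabla_h^2u(x):\Z^n\to\R$ whose value in the direction $\p$ is
\[
\nabla_h^2u(x,\p)=\frac{u(x+h\p)-2u(x)+u(x-h\p)}{h^2}.
\]
Let $F$ assign a real number to each function $X:\Z^n\to\R$, and let $N\ge1$ be an integer.

\begin{definition}
The operator $F$ is \emph{monotone} if $X\le Y$ implies $F(X)\le F(Y)$. It has \emph{width $N$}, with Lipschitz constant $L>0$, if
\[
|F(X)-F(Y)|\le L\max_{|\p|_\infty\le N}|X(\p)-Y(\p)|\ \ \text{for all }X,Y.
\]
\end{definition}

We assume both properties throughout the paper, and we set $K=2nLN^2$. The operator in \eqref{eq:pde} is
\begin{equation}\label{eq:predF}
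F(X)=\frac12\max_{\p\in\{0,1\}^n}X(\p),
\end{equation}
for which $N=1$, $L=\frac12$ and $K=n$. The two properties give, for every $a\ge0$,
\begin{equation}\label{eq:onesided}
X(\p)-Y(\p)\le a\ \text{ for all }|\p|_\infty\le N\quad\Longrightarrow\quad F(X)-F(Y)\le La,
\end{equation}
because $F(X)\le F(\max\{X,Y\})\le F(Y)+La$.

\subsection{Restricting the domain}

The boundary of a set $\Omega\subset\Zh$ consists of the outside points that the stencil can reach:
\[
\partial_N\Omega=\{y\in\Zh\setminus\Omega\,:\,|y-z|_\infty\le Nh\text{ for some }z\in\Omega\}.
\]
For real $T\ge0$ we let $\Omega_{T,h}=[-T,T]^n\cap\Zh$. We can now prove the localization theorem.

\begin{theorem}\label{thm:local}
Let $\Omega\subset\Zh$ be finite and nonempty, and suppose that $u,v:\Zh\to\R$ satisfy
\begin{equation}\label{eq:sub}
u-F(\nabla_h^2u)\le v-F(\nabla_h^2v)
\end{equation}
on $\Omega$. Set $\mu=\max_{\partial_N\Omega}(u-v)_+$. If $x\in\Omega$ is at Euclidean distance at least $d\geq 0$ from $\partial_N\Omega$, then
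\begin{equation}\label{eq:local}
u(x)-v(x)\le\frac{K}{K+d^2}\,\mu.
\end{equation}
In particular, if $\Omega=\Omega_{T,h}$ with $T>0$, and $0<\alpha<1$, then
\begin{equation}\label{eq:box}
\max_{\Omega_{\alpha T,h}}(u-v)\le\frac{2nLN^2}{(1-\alpha)^2T^2}\,\mu.
\end{equation}
\end{theorem}

\begin{proof}
Let $c=\mu/(K+d^2)$, and let $z$ maximize
\[
\Phi(y)=u(y)-v(y)-c|y-x|^2
\]
over $\Omega\cup\partial_N\Omega$. Since $u(x)-v(x)=\Phi(x)\le\Phi(z)$, it suffices to show that $\Phi(z)\le cK$.

If $z\in\partial_N\Omega$, then $\Phi(z)\le\mu-cd^2=cK$. If $z\in\Omega$, then for $|\p|_\infty\le N$ we have $\nabla_h^2\Phi(z,\p)\le0$, that is,
\[
\nabla_h^2u(z,\p)-\nabla_h^2v(z,\p)\le2c|\p|^2\le2cnN^2.
\]
Hence \eqref{eq:sub} and \eqref{eq:onesided} give
\[
\Phi(z)\le u(z)-v(z)\le F(\nabla_h^2u(z))-F(\nabla_h^2v(z))\le cK.
\]
This proves \eqref{eq:local}. For \eqref{eq:box}, take $d=(1-\alpha)T$.
\end{proof}

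\begin{remark}
The factor in large parentheses in \eqref{eq:old} is at least $1$, so \eqref{eq:box} implies \eqref{eq:old}. Our notation differs from the printed statement of \cite[Theorem 2.19]{CDM} in two respects.

First, the boundary layer is printed there with thickness $N$ instead of $Nh$. For $h\le1$, where that layer covers the stencil, it contains ours, and using it can only increase $\mu$.

Second, the boundary maximum is printed without the positive part. The proof in \cite{CDM} treats it as nonnegative, and the statement must be read this way. Indeed, take $F$ as in \eqref{eq:predF}, $v=0$, and $u=0$ in $\Omega$ and $u=-1$ outside. Then \eqref{eq:sub} holds with equality on $\Omega$, yet $u-v$ has no negative upper bound there.
\end{remark}

\subsection{Exponential decay}

By \eqref{eq:local}, the error is at least halved at distance $\sqrt K$ from the boundary. This can be repeated.

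\begin{corollary}\label{cor:exp}
In Theorem \ref{thm:local}, let $\Omega=\Omega_{T,h}$ and $0<\alpha<1$, and set $\ell=\sqrt K+Nh$. Then
\[
\max_{\Omega_{\alpha T,h}}(u-v)\le2^{-\lfloor(1-\alpha)T/\ell\rfloor}\mu.
\]
\end{corollary}

\begin{proof}
Let $M(r)=\max_{\Omega_{r,h}}(u-v)_+$, which is nondecreasing in $r$. Theorem \ref{thm:local} with $d=0$ gives $M(T)\le\mu$. For $0\le r\le T-\ell$, the boundary of $\Omega_{r+\sqrt K,h}$ lies in $\Omega_{r+\ell,h}$ and is at distance at least $\sqrt K$ from $\Omega_{r,h}$. Theorem \ref{thm:local} on $\Omega_{r+\sqrt K,h}$ therefore gives $M(r)\le\frac12M(r+\ell)$. Apply this $\lfloor(1-\alpha)T/\ell\rfloor$ times, starting from $r=\alpha T$.
\end{proof}

\begin{remark}
The decay is in general no faster than exponential. Take $F$ as in \eqref{eq:predF}, $v=0$ and $u(x)=\cosh(\lambda x_1)$, where $\lambda>0$ solves $\cosh(\lambda h)=1+h^2$. Then $u-F(\nabla_h^2u)=0$ and $\lambda\le\sqrt2$, so $u(0)-v(0)=1\ge e^{-\sqrt2(T+h)}\mu$.
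\end{remark}

\section{Analysis of the scheme on the whole grid}\label{sec:whole}

We now apply Theorem \ref{thm:local} to the scheme
\begin{equation}\label{eq:scheme}
u-F(\nabla_h^2u)=g\ \ \text{on }\Zh.
\end{equation}

\subsection{Existence and uniqueness}

The comparison principle \cite[Theorem 2.3]{CDM} no longer needs a separate argument.

\begin{corollary}\label{cor:comp}
If \eqref{eq:sub} holds on $\Zh$ and $(u-v)_+(y)=o(|y|^2)$ as $|y|\to\infty$, then $u\le v$.
\end{corollary}

\begin{proof}
Fix $x$ and use \eqref{eq:local} on $\Omega_{T,h}$ with $d=T-|x|_\infty$. Since $\mu=o(T^2)$, the right side tends to $0$ as $T\to\infty$.
\end{proof}

For existence \cite[Theorem 2.4]{CDM} we keep the barrier $\sqrt{1+|x|^2}$ used there. In place of Perron's method we use the explicit iteration of Oberman \cite{Oberman}, which is also the solver used in \cite{CDM}.

\begin{theorem}\label{thm:exist}
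Suppose that $F(0)=0$ and $|g(x)|\le C_g(1+|x|)$. Then \eqref{eq:scheme} has exactly one solution $u_h$ with $u_h(x)=o(|x|^2)$ as $|x|\to\infty$, and
\[
|u_h(x)|\le\sqrt2\,C_g(nLN^2+1+|x|).
\]
\end{theorem}

\begin{proof}
Uniqueness follows from Corollary \ref{cor:comp}. The solutions of \eqref{eq:scheme} are the fixed points of
\[
Su=(1-\tau)u+\tau\left(F(\nabla_h^2u)+g\right),\qquad\tau=\frac{h^2}{h^2+2L}.
\]
This map preserves order. Indeed, if $u\le v$, then $\nabla_h^2(u-v)(x,\p)\le2h^{-2}(v-u)(x)$, and \eqref{eq:onesided} gives $Su-Sv\le(\tau-1+2L\tau h^{-2})(v-u)=0$.

Let $w(x)=\sqrt2\,C_g(nLN^2+\sqrt{1+|x|^2})$. The Hessian of $\sqrt{1+|x|^2}$ lies between $0$ and $I$, so $|\nabla_h^2w(x,\p)|\le\sqrt2\,C_g|\p|^2$ and
\[
|F(\pm\nabla_h^2w)|+|g|\le\sqrt2\,C_gnLN^2+C_g(1+|x|)\le w.
\]
Thus $-w\le S(-w)\le Sw\le w$, and the iterates $S^k(-w)$ increase pointwise to a function $u_h$ with $|u_h|\le w$. Since $Su(x)$ depends continuously on finitely many values of $u$, we have $Su_h=u_h$.
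\end{proof}

\subsection{Properties of solutions}

To use localization with the boundary condition $u=g$, one needs a bound on $u_h-g$. The next lemma corresponds to \cite[Lemma 2.5 (i), (iii)]{CDM}. The first estimate is proved as it is there, and the second comes from a paraboloid.

\begin{lemma}\label{lem:prop}
If $F(0)=0$ and $g$ is Lipschitz, then $\Lip(u_h)\le\Lip(g)$ and $|u_h-g|\le\sqrt K\Lip(g)$.
\end{lemma}

\begin{proof}
For $z\in\Zh$, Corollary \ref{cor:comp} applied to $u_h(\cdot+z)-\Lip(g)|z|$ and $u_h$ gives the first estimate. For the second, fix $x\in\Zh$, and set $c=\Lip(g)/(2\sqrt K)$ and $P(y)=c(2K+|y-x|^2)$. Since $|F(\pm\nabla_h^2P)|\le cK$, we have
\[
P(y)-|F(\pm\nabla_h^2P(y))|\ge c(K+|y-x|^2)\ge\Lip(g)|y-x|\ge|g(y)-g(x)|.
\]
So $g(x)+P$ is a supersolution of \eqref{eq:scheme} and $g(x)-P$ is a subsolution. As $P\ge0$ and $u_h$ grows at most linearly, Corollary \ref{cor:comp} places $u_h$ between them. Hence $|u_h(x)-g(x)|\le P(x)=\sqrt K\Lip(g)$.
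\end{proof}

\begin{remark}
Suppose that $u_{h,T}$ solves the scheme on $\Omega_{T,h}$ and equals $g$ on $\partial_N\Omega_{T,h}$. Lemma \ref{lem:prop} and two applications of Corollary \ref{cor:exp} give
\[
\max_{\Omega_{\alpha T,h}}|u_{h,T}-u_h|\le\sqrt K\Lip(g)\,2^{-\lfloor(1-\alpha)T/\ell\rfloor}.
\]
For \eqref{eq:pde} the right side is $\sqrt n\,2^{-\lfloor(1-\alpha)T/(\sqrt n+h)\rfloor}$. The corresponding bound in \cite[Remark 2.20]{CDM} is of order $\log(T)^2/T^2$.
\end{remark}

\subsection{Convergence rates}

For completeness we deduce the convergence results \cite[Theorems 2.14 and 2.15]{CDM}. This last step is the standard argument of Barles and Souganidis \cite{BS}, as in \cite{CDM}, and we claim nothing new in it.

For a symmetric matrix $A$, write $F(A)=F(\p\mapsto\p^TA\p)$. This is a continuous nondecreasing function of $A$. A continuous function $u$ is a \emph{viscosity solution} of
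\begin{equation}\label{eq:gpde}
u-F(\nabla^2u)=g\ \ \text{on }\R^n
\end{equation}
if, for every $\varphi\in C^2(\R^n)$, we have $u-F(\nabla^2\varphi)\le g$ at the local maxima of $u-\varphi$, and the reverse inequality at the local minima. We use one published fact \cite[Theorem 5.1]{CIL}: if $F$ is continuous and nondecreasing on symmetric matrices and $g$ is uniformly continuous, then \eqref{eq:gpde} has exactly one viscosity solution of at most linear growth.

\begin{theorem}
Suppose that $F(0)=0$ and that $g:\R^n\to\R$ is Lipschitz, and let $u$ be this viscosity solution. Then $u_h\to u$ locally uniformly as $h\to0$. If moreover $k\in\{2,3\}$ and $[u]_{C^{k,1}}=\sum_{1\le|\beta|\le k}\Lip(D^\beta u)$ is finite, then
\[
\sup_{\Zh}|u_h-u|\le CL[u]_{C^{k,1}}N^{k+1}h^{k-1},
\]
where $C$ depends only on $n$.
\end{theorem}

\begin{proof}
Extend each $u_h$ to $\R^n$ with the same Lipschitz constant. By Lemma \ref{lem:prop} and the Arzel\`a--Ascoli theorem, every sequence $h\to0$ has a subsequence along which $u_h$ converges locally uniformly to a Lipschitz function $U$. Let $U-\varphi$ have a local maximum at $x_0$. After adding $|x-x_0|^4$ to $\varphi$, we may assume that $x_0$ is the only maximum point in a closed ball $B$ centered at $x_0$. Maximum points $x_h$ of $u_h-\varphi$ over $B\cap\Zh$ then tend to $x_0$. For small $h$ the stencil at $x_h$ lies in $B$, so \eqref{eq:onesided} with $a=0$ gives
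\[
u_h(x_h)-F(\nabla_h^2\varphi(x_h))\le u_h(x_h)-F(\nabla_h^2u_h(x_h))=g(x_h).
\]
In the limit, $U(x_0)-F(\nabla^2\varphi(x_0))\le g(x_0)$. Local minima are treated in the same way. Thus $U=u$, and convergence follows.

If $[u]_{C^{k,1}}$ is finite, then $u$ solves \eqref{eq:gpde} classically. Taylor's formula gives
\[
|u-F(\nabla_h^2u)-g|\le\varepsilon:=CL[u]_{C^{k,1}}N^{k+1}h^{k-1}\ \ \text{on }\Zh,
\]
and Corollary \ref{cor:comp} yields $u-\varepsilon\le u_h\le u+\varepsilon$.
\end{proof}

\section{Conclusion and future work}

Localization for the schemes of \cite{CDM} follows from examining a single maximum point, because the second differences of a paraboloid are known exactly. The resulting inequality also contains the comparison principles on bounded and unbounded domains, and it implies exponential decay. We have not optimized the constants, and they are too large to certify the computations of \cite{CDM}, which use $T=5$. It would be useful to find bounds for \eqref{eq:pde} that are sharp on boxes of that size.

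\end{document}
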